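# An Asymmetric Root-$n$ Boundary for Causal Excursion Effects with Missing Outcomes and Fading Memory of a Markov History

Claude

*Autonomous unpublished manuscript*

## Abstract

In a micro-randomized trial (MRT), every randomization lengthens the history on which missing outcomes may depend. We determine how accurately the immediate marginal causal excursion effect can be estimated when bounded outcomes are missing at random given this history. We assume that the history is a stationary finite-state Markov chain with positive transition probabilities. The response probability, which is bounded below, and the outcome regression are specific to each decision point and forget lag $k$ at rates $2^{-ak}$ and $2^{-bk}$. With $n$ participants and a decision point $t\gg\log n$, the minimax error is $n^{-r^\star+o(1)}$, with $r^\star$ explicit for all $a,b>0$. The root-$n$ boundary is described by inequalities in Rényi entropy rates of the chain, including those of orders $2/3,3/5,4/7,\dots$. For every non-uniform chain, no finite number of these inequalities suffices, and there are exponents for which root-$n$ estimation is possible at $(a,b)$ and impossible at $(b,a)$. When the inequalities are strict, an estimator that uses $a$ and $b$ is asymptotically equivalent to the doubly robust estimator with the true nuisance functions.

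## 1 Introduction

Micro-randomized trials assign a treatment to each participant at many decision points, and the usual target of analysis is the causal excursion effect (CEE; Boruvka et al., 2018). Yu and Qian (2024) gave a doubly robust estimator of the CEE for outcomes that are missing at random given the history. Their nonparametric theory assumes
$$\|\hat e-e\|\,\|\hat\mu-\mu\|=o_p(n^{-1/2}),\tag{1.1}$$
where $e$ is the response probability and $\mu$ is the outcome regression. They suggest higher-order influence functions as a way to tolerate slower convergence. We ask how far any method can go.

For a single time point, the benchmark is due to Robins et al. (2008, 2009, 2017). Suppose the covariate has a regular density on a $d$-dimensional domain and the nuisance functions have Hölder smoothness $a$ and $b$. The root-$n$ boundary is then $a+b=d/2$. This weakens (1.1) but keeps its symmetric form: regularity of either function can replace regularity of the other.

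The history of an MRT has a different structure. Its length grows with time, and unequal randomization probabilities make some histories exponentially more likely than others. Its law is also known, or easy to estimate, when it consists of past treatments and finite-state Markov covariates.

We find the minimax exponent in this setting when the nuisance functions have geometrically fading memory. Unless the chain is uniform, the root-$n$ boundary does not have the form $a+b=d/2$ for any effective dimension $d$. Groups of $j+1$ participants with similar recent histories impose one constraint for each $j\ge1$, and a second constraint arises when one member of the group matches the others over a shorter window. Arbitrarily large $j$ are needed, and the resulting region is asymmetric in the two nuisance functions. We prove the constraints by a two-scale mixture construction and attain them by a recursive expansion.

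The closest work is that of Robins et al. cited above. Our estimator builds on their higher-order corrections and on the multiresolution truncation of Kerkyacharian and Picard (1996). The strata form a variable-length tree of the kind introduced by Tunstall (1967). The lower bound uses moment matching (Lepski et al., 1999; Wu and Yang, 2016), which Zeng et al. (2024) applied to discrete confounders. The exponent $2/3$ in the first constraint is familiar from identity testing (Valiant and Valiant, 2017).

Several other results delimit (1.1). Product rates are optimal when only the nuisance errors are known (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024). Undersmoothing improves on them in Hölder models (Newey and Robins, 2018; McClean et al., 2024), and approximate sparsity leads to a non-additive threshold (Bradic et al., 2019). Aronow and Lopatto (2026) and Hou and Li (2026) study rough design densities for other targets. In our model the obstruction is present even when the design is known exactly.

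Section 2 sets out the model and Section 3 constructs the estimator. Section 4 states the results, Section 5 evaluates them for two designs, and Section 6 discusses their scope. All proofs are in the Supplementary Material that follows.

## 2 Preliminaries

### 2.1 Notation

We observe $n$ independent and identically distributed participants at $T$ decision points. At point $t$, the covariate $X_t$ lies in a finite set $\mathcal X$, which may be a single point. The treatment is $A_t\in\{0,1\}$. The outcome $Y_t\in[-1,1]$ is seen only if $R_t=1$. Put
$$Z_t=(A_{t-1},X_t)\in\mathcal Z=\{0,1\}\times\mathcal X,\qquad H_t=(Z_1,\dots,Z_t),$$
where $A_0$ is a run-in treatment. Covariates and treatments are always recorded, and participants are always available. Define
$$e_t(h,z)=\Pr(R_t=1\mid H_t=h,A_t=z),\qquad \mu_t(h,z)=\mathbb E(Y_t\mid H_t=h,A_t=z).$$

Logarithms are to base 2. We write $\mathbb P_n$ for the sample average and $\|\cdot\|$ for the $L_2$ norm. Positive constants $c,C$ may change from line to line.

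### 2.2 Causal Excursion Effect and Model

We consider the immediate, fully marginal CEE with the identity link. Under consistency and sequential randomization, it equals
$$\beta_t=\mathbb E\{\mu_t(H_t,1)-\mu_t(H_t,0)\}.$$
Its time average is $\bar\beta=T^{-1}\sum_t\beta_t$. We impose no relation between the effects, or the nuisance functions, at different decision points.

**Assumption 1 (History).** $(Z_t)_{t\le T+1}$ is a stationary Markov chain whose transition matrix $Q$ has positive entries. Its stationary law is $\nu$.

**Assumption 2 (Missing at random).** $Y_t\perp R_t\mid H_t,A_t$, and $e_t\ge c_0$.

**Assumption 3 (Fading memory).** If $h$ and $h'$ agree in their $k\ge0$ most recent entries, then
$$|e_t(h,z)-e_t(h',z)|\le L2^{-ak},\qquad|\mu_t(h,z)-\mu_t(h',z)|\le L2^{-bk}.$$

The constants $a,b>0$, $L\ge1$ and $c_0\in(0,1/4]$ are fixed. Let $\mathcal P(Q)$ be the resulting class of laws. Assumption 1 allows randomization to depend on the current state, and treatment to affect the next covariate. We call $Q$ *uniform* if all its entries are equal.

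With $p_t(z)=\Pr(A_t=z\mid H_t)$, let
$$\varphi_t=\sum_{z=0}^1(2z-1)\left[\frac{1\{A_t=z\}R_t}{p_t(z)e_t(H_t,z)}\{Y_t-\mu_t(H_t,z)\}+\mu_t(H_t,z)\right]-\beta_t.$$
Up to a constant factor, this is the estimating function of Yu and Qian (2024) for $\beta_t$, evaluated at the true nuisance functions.

### 2.3 Words and Entropy Rates

A *word* $x\in\mathcal Z^k$, of length $|x|=k\le t$, stands for the event $(Z_t,\dots,Z_{t-k+1})=x$. Its prefixes thus describe the most recent history. Its probability is
$$P(x)=\nu(x_k)\prod_{i<k}Q(x_{i+1},x_i).\tag{2.1}$$

Let $\Lambda(u)$ be the logarithm of the largest eigenvalue of the matrix with entries $Q(\cdot,\cdot)^{1-u}$. The Rényi entropy rate of order $\gamma$ is
$$\mathcal H_\gamma=\Lambda(1-\gamma)/(1-\gamma),\qquad \mathcal H_1=\Lambda'(0).$$
With no covariates and a constant randomization probability $p$, we have $\Lambda(u)=\log\{p^{1-u}+(1-p)^{1-u}\}$.

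## 3 A Higher-Order Estimator under Fading Memory

Fix $t$ and an arm $z$, and suppress both indices. Put $R=R_t1\{A_t=z\}$, $e(H)=\mathbb E(R\mid H)$ and $\mu(H)=\mu_t(H,z)$. Then $e$ is bounded below, it has fading memory with exponent $a$, and $\mathbb E(RY\mid H)=e\mu$. It suffices to estimate $\psi=\mathbb E\mu(H)$.

For a word $x$, let
$$e_x=\mathbb E(R\mid x),\qquad m_x=\mathbb E(RY\mid x),\qquad\mu_x=m_x/e_x.$$
When $x$ is understood, $P_i,e_i,m_i,\mu_i$ denote the values at its prefix of length $i$, and $d_i=e_i-e_{i-1}$. Since $e_x$ and $\mu_x$ are weighted averages of $e$ and $\mu$ over $x$,
$$|e_i-e_l|\le L2^{-al},\qquad|\mu_i-\mu_l|\le L2^{-bl}\qquad(l\le i).\tag{3.1}$$

### 3.1 Stratification on the Recent History

Fix $\eta\in(0,1/4]$ and $K=\lceil(\log n)^2\rceil$. Estimate $\nu$ and $Q$ from the frequencies of $(Z_1,Z_2)$ among $\lceil n^{1-\eta}\rceil$ pilot participants, and substitute in (2.1) to obtain $\hat P$.

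Read each history backwards until $\hat P\le n^{-1+\eta}$ or the length reaches $\min(t,K)$. The words obtained partition the histories, and we call them *strata*. Among the $n_1$ remaining participants, let $n_y$ be the number in stratum $y$, and let $\bar Y_y$ be the mean outcome of those with $R=1$. We set $0/0=0$. Then
$$\hat\psi_0=\sum_y\frac{n_y}{n_1}\bar Y_y\qquad\text{estimates}\qquad\psi_0=\sum_yP(y)\mu_y.$$

The bias $\psi_0-\psi=\sum_yP(y)\operatorname{Cov}(e,\mu\mid y)/e_y$ is $o(n^{-1/2})$ if $a+b>\mathcal H_{1/2}/2$ and $\eta$ is small (Section B.1). The substance of the problem lies below this elementary threshold, where the bias has to be estimated from words that most often contain no participant.

### 3.2 Proposed Correction

Let $\mathcal D$ be the set of words of length at most $\min(t,K)$ that strictly extend a stratum. For $x\in\mathcal D$, write $k=|x|$, and let $\sigma$ be the length of its stratum. Put
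$$v_k=e_k(\mu_k-\mu_{k-1})=m_k-m_{k-1}-\mu_{k-1}d_k.$$
The sum of $P(x)v_k$ over words with a common prefix of length $k-1$ is zero. Telescoping therefore gives
$$\psi-\psi_0=\sum_{x\in\mathcal D}P(x)\frac{v_k}{e_k}+O(2^{-bK})=-\sum_{x\in\mathcal D}P(x)\frac{v_kd_k}{e_ke_{k-1}}+O(2^{-bK}).\tag{3.2}$$

Consider tuples $\mathbf k=(k_1,\dots,k_j)$ with $k_1=k$ and $\sigma<k_i\le k$. Write $d_{\mathbf k}=\prod_id_{k_i}$ and $|\mathbf k|_1=\sum_ik_i$. For $\sigma\le l<k$, define
$$N_{k,l}=e_l(m_k-m_{k-1})-m_ld_k=e_lv_k+e_l(\mu_{k-1}-\mu_l)d_k,$$
$$F(\mathbf k)=\frac{v_kd_{\mathbf k}}{e_ke_{k-1}e_\sigma^{j-1}},\qquad\Gamma(\mathbf k,l)=\frac{N_{k,l}\,d_{\mathbf k}}{e_\sigma^{j+2}}.$$
The last summand in (3.2) is $P(x)F((k))$. The quantity $\Gamma$ is easier to estimate than $F$, because its denominator involves only a well-populated stratum.

Multiply $F(\mathbf k)$ by
$$\frac{e_le_{k-1}e_k}{e_\sigma^3}=\prod_{u\in(l,\,k-1,\,k)}\Big(1+\sum_{\sigma<i\le u}\frac{d_i}{e_\sigma}\Big)$$
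and expand the product. This gives the exact identity
$$F(\mathbf k)=\Gamma(\mathbf k,l)-\frac{e_l(\mu_{k-1}-\mu_l)d_kd_{\mathbf k}}{e_\sigma^{j+2}}-\sum_{\mathbf k'}F(\mathbf k').\tag{3.3}$$
The last sum has at most $(K+1)^3$ terms, and each $\mathbf k'$ extends $\mathbf k$ by one, two or three entries. The middle term vanishes when $l=k-1$.

For each pair $(x,\mathbf k)$ we either drop $F(\mathbf k)$ or expand it by (3.3). The choice depends on two scaled biases and a scaled variance:
$$B_0=n^r2^{-bk-a|\mathbf k|_1},\qquad B(l)=n^r2^{-bl-ak-a|\mathbf k|_1},\qquad V(l)=\frac{n^{2r-1}}{n\hat P_l\prod_{i=1}^j(n\hat P_{k_i})}.$$
Here $n^{-r}$ is the target accuracy.

> **Algorithm 1.** The inputs are $a,b,r,\eta$ and an integer $J$.
>
> **Stage 1.** Form $\hat P$ and the strata from the pilot sample. For each $x\in\mathcal D$, start from $-F((k))$ and treat each term $F(\mathbf k)$ as follows.
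>
> 1. Let $l$ be the smallest integer in $[\sigma,k-1]$ with $V(l)\ge B(l)$. If there is none, let $l=k-1$.
> 2. If $j>J$ or $V(l)>B_0$, drop the term.
> 3. Otherwise apply (3.3), keep $\Gamma$, discard the middle term, and treat each $F(\mathbf k')$ in the same way.
>
> Let $\kappa(x,\mathbf k)$ be the signed number of times that $\Gamma(\mathbf k,l)$ is kept.
>
> **Stage 2.** Compute $\hat\psi_0$ from the remaining participants. From the same participants take $2J+4$ disjoint folds, with independent Poisson sizes of mean $n'=n/(8J+16)$.
>
> Within a fold, estimate $e_x$ and $m_x$ by the sums of $R$ and $RY$ over $x$, divided by $n'\hat P(x)$. Estimate $1/e_\sigma$ by $(N+1)/(N^R+1)$, where $N$ counts the fold's members in the stratum and $N^R$ counts those with $R=1$.
>
> Form $\hat\Gamma$ by using fold 1 for $(e_l,m_l)$, fold 2 for the other quantities in $N_{k,l}$, fold $i+2$ for $d_{k_i}$, and a further fold for each factor $1/e_\sigma$. Set
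> $$\hat D=\sum_{x,\mathbf k}\kappa(x,\mathbf k)\hat P(x)\hat\Gamma(\mathbf k,l),$$
> clipped to $[-2,2]$. Set $\hat D=0$ if the folds cannot be filled or a denominator vanishes.
>
> **Output.** Let $\hat\beta_t$ be the difference of $\hat\psi_0+\hat D$ between the two arms.

## 4 Asymptotic Theory

For $r\in(0,1/2]$ and integers $j\ge1$, define
$$\theta_j=\frac r{j+1-r},\qquad\lambda_j(s)=\frac{\Lambda(s\theta_j)}{1-\theta_j},$$
$$G_j(r,\omega)=ja+(1-\omega)\{b-\lambda_j(j)\}-\omega\lambda_j(j-1).$$
Let $\Omega=\{0,a/b\}$ if $a<b$, and $\Omega=\{0\}$ otherwise. Put
$$G(r)=\min_{j\ge1,\ \omega\in\Omega}G_j(r,\omega).$$
This function is continuous, strictly decreasing and positive near zero (Section A). Define $r^\star=1/2$ if $G(1/2)\ge0$. Otherwise let $r^\star$ be the zero of $G$.

**Theorem 1 (Upper bound).** Suppose $G(r)>0$. There are $J$, $\eta$, $\epsilon>0$, $C$ and a neighborhood of $Q$ such that Algorithm 1 satisfies
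$$\|\hat\beta_t-\beta_t-\mathbb P_n\varphi_t\|\le Cn^{-r-\epsilon}$$
for all $t\le T$, all $Q'$ in the neighborhood and all laws in $\mathcal P(Q')$.

The variables $\varphi_t$ are uniformly bounded. Hence, if $G(1/2)>0$ and $\operatorname{Var}(\varphi_t)$ stays away from zero, then $\sqrt n(\hat\beta_t-\beta_t)/\operatorname{Var}(\varphi_t)^{1/2}$ converges to $N(0,1)$.

**Theorem 2 (Lower bound).** Suppose $G(r)<0$ and $t/\log n\to\infty$. There is $\epsilon>0$ such that, for all large $n$,
$$\inf_{\tilde\beta}\sup_{\mathcal P(Q)}\Pr\big(|\tilde\beta-\beta_t|\ge n^{-r+\epsilon}\big)\ge\tfrac14.$$
The estimators may use $Q$ and the data from all decision points.

**Corollary 1 (Minimax exponent).** If $t/\log n\to\infty$, then
$$\inf_{\tilde\beta}\sup_{\mathcal P(Q)}\|\tilde\beta-\beta_t\|=n^{-r^\star+o(1)}.$$
The same holds for $\bar\beta$ if $T/\log n\to\infty$ and $T=n^{o(1)}$.

Written out, the root-$n$ condition $G(1/2)>0$ says that for every $j\ge1$,
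$$b+ja>\tfrac12\,\mathcal H_{\frac{j+1}{2j+1}},\tag{4.1}$$
and, if $a<b$,
$$b+(j-1)a>\frac12\Big(1-\frac ab\Big)\mathcal H_{\frac{j+1}{2j+1}}+\frac ab\cdot\frac{j-1}{2j}\,\mathcal H_{\frac{j+2}{2j+1}}.\tag{4.2}$$
If any one of these inequalities is strictly reversed, then $r^\star<1/2$.

**Theorem 3 (Shape of the boundary).**

(i) If $a\ge\mathcal H_{1/2}-\mathcal H_{2/3}$, then $G(1/2)>0$ if and only if $a+b>\mathcal H_{2/3}/2$. For uniform $Q$ this covers all $a,b$, and the condition is $a+b>\frac12\log|\mathcal Z|$.

(ii) Suppose $Q$ is not uniform. Then there are numbers $s$ with
$$\max(\mathcal H_{2/3}/2,\ \mathcal H_{1/2}/3)<s<\mathcal H_{1/2}/2.$$
For every such $s$ and all small $\delta>0$, we have $G(1/2)>0$ at $(a,b)=(s-\delta,\delta)$, and $G(1/2)<0$ at $(a,b)=(\delta,s-\delta)$.

(iii) Suppose $Q$ is not uniform. For every $J_0$ there are $a,b>0$ that satisfy (4.1) and (4.2) for all $j\le J_0$ and have $G(1/2)<0$.

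The last result locates condition (1.1) in this model. For $s>0$, let $u(s)\in(0,1)$ solve $\Lambda(u)=2s(1-u)$.

**Proposition 1 (Limit of the product condition).** Suppose $u(a)+u(b)<1$ and $t/\log n\to\infty$. There is $\epsilon>0$ such that, for all large $n$ and any estimators $\hat e_t,\hat\mu_t$, some law in $\mathcal P(Q)$ has
$$\Pr\big(\|\hat e_t-e_t\|\,\|\hat\mu_t-\mu_t\|\ge n^{-1/2+\epsilon}\big)\ge\tfrac12.$$
When $a=b$, the hypothesis is $a<\mathcal H_{1/2}/2$.

**Remark 4.1.** For uniform $Q$, put $d=\log|\mathcal Z|$ and $s_{j,\omega}=ja+(1-\omega)b$. Since $\Lambda(u)=ud$,
$$r^\star=\min\left\{\frac12,\ \min_{j,\omega}\frac{(j+1)s_{j,\omega}}{2s_{j,\omega}+(j-\omega)d}\right\}.$$
The term $(j,\omega)=(1,0)$ is the exponent of Robins et al. (2009). For uniform chains the other terms can matter only when the rate is already slower than root-$n$. For all other chains they move the root-$n$ boundary itself.

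## 5 Numerical Illustration

We evaluate the formulas for trials with no covariates and a constant randomization probability $p$.

| $p$ | $\mathcal H_{2/3}/2$ | $\mathcal H_{1/2}/2$ |
|---|---|---|
| 0.60 | 0.490 | 0.493 |
| 0.05 | 0.210 | 0.261 |

The first row uses the probability of the HeartSteps trial analyzed by Yu and Qian (2024). Suppose both nuisance functions decay by a factor $\rho=2^{-a}=2^{-b}$ per decision point. By Proposition 1, no learner satisfies (1.1) uniformly once $\rho$ exceeds about $0.711$. By Theorem 3(i), the limit for root-$n$ estimation is $\rho\approx0.844$, which corresponds to twice the half-life. For this nearly balanced design, the boundary departs from a straight line only when $a<0.005$.

The departure is larger for rare treatments. At $p=0.05$, the pair $(a,b)=(0.21,0.005)$ permits root-$n$ estimation by Theorem 3(i). The pair $(0.005,0.21)$ does not, because $b+2a=0.220$ is less than $\mathcal H_{3/5}/2\approx0.229$.

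## 6 Discussion

Under Assumptions 1–3, the attainable rate depends on the Rényi entropy rates of the history, and so on the randomization scheme. The two nuisance functions are not interchangeable. In the range of Theorem 3(ii), short memory in the missingness mechanism compensates for long memory in the outcome, but the reverse trade fails.

We have determined exponents only. In particular, when $G(1/2)=0$ we obtain $n^{-1/2+o(1)}$ and do not decide whether exact root-$n$ estimation is possible. Algorithm 1 establishes attainability, but it requires $a$ and $b$, and we make no claim about its performance in small trials.

The lower bound uses the freedom of each decision point to have its own effect and nuisance functions. If the CEE were known to be constant in time, for example, the first decision point alone would give a root-$n$ estimator. Pooling over polynomially many decision points, continuous covariates and delayed outcomes are not treated here.

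## Supplementary Material

### A Facts about Words

By (2.1) and the Perron–Frobenius theorem,
$$P(xy)\asymp P(x)P(y),\qquad c^{|x|}\le P(x)\le(1-c)^{|x|},\qquad\sum_{|x|=k}P(x)^{1-u}\asymp2^{k\Lambda(u)}.\tag{A.1}$$
The constants are locally uniform in $(u,Q)$.

The function $\Lambda$ is analytic because the Perron root is simple. It is convex by (A.1) and Hölder's inequality. It is strictly increasing, with $\Lambda(0)=0$ and $\Lambda(1)=\log|\mathcal Z|$.

The derivative $\Lambda'(0)$ is the Shannon entropy rate, which is less than $\log|\mathcal Z|$ unless $Q$ is uniform. For non-uniform $Q$, therefore, $\Lambda$ is not linear. Being analytic and convex, it is strictly convex, and $\mathcal H_\gamma$ is strictly decreasing in $\gamma$.

Each $G_j(r,\omega)$ is continuous and strictly decreasing in $r$, with a positive limit at zero. Moreover,
$$0\le\lambda_j(j-1)\le\lambda_j(j)\le\tfrac12\mathcal H_{(j+1)/(2j+1)}\le\tfrac12\mathcal H_{1/2}.$$
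Thus $G_j\ge ja-\mathcal H_{1/2}/2$, while $G_1(r,0)\le a+b$. The minimum defining $G$ can be restricted to a finite set that does not depend on $r$. This proves the properties of $G$ stated in Section 4.

We use two consequences of (A.1). First, for a fixed number of depths $u_1,\dots,u_q\le k$, cutting words at these depths gives
$$\sum_{|x|=k}P(x)\prod_{i=1}^qP_{u_i}^{-\theta}\le C\,2^{\sum_{u=1}^k\Lambda(\theta\,\#\{i:\,u_i\ge u\})}.\tag{A.2}$$

Second, for each $u\in[0,1)$ there are sets $\mathcal T_k(u)$ of words of length $k$ such that, uniformly over $x\in\mathcal T_k(u)$,
$$P(x)=2^{-k\Lambda'(u)+o(k)},\qquad P\{\mathcal T_k(u)\}=2^{k\{\Lambda(u)-u\Lambda'(u)\}+o(k)}.\tag{A.3}$$
To see this, draw $x$ with probability proportional to $P(x)^{1-u}$. The mean of $P(x)^{-s}$ is of order $2^{k\{\Lambda(u+s)-\Lambda(u)\}}$. Chernoff's bound shows that $-k^{-1}\log P(x)\to\Lambda'(u)$ in probability. Take $\mathcal T_k(u)$ to be the words within a slowly vanishing tolerance of this limit.

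### B Proof of Theorem 1

We write $A\lesssim B$ if $A\le n^{C\eta}B$ for all large $n$, with $C$ independent of $\eta$. This absorbs constants and powers of $\log n$. All bounds are uniform in $t$. They are also uniform near $Q$, since they use only positivity, (A.1) and finitely many strict inequalities that are continuous in $Q$.

By Hoeffding's inequality, with probability $1-O(n^{-4})$ the pilot sample gives
$$|\hat P(x)/P(x)-1|\le\zeta:=n^{-1/2+\eta}\qquad\text{for all }|x|\le K.$$
The estimator is bounded, so we may condition on such a pilot sample.

Every stratum then has $P(y)\ge cn^{-1+\eta}$. Every stratum shorter than $t$ also satisfies
$$P(y)\le Cn^{-1+\eta},\qquad|y|\ge c_1\log n,$$
where $c_1>0$ does not depend on $\eta$. Set $J=\lceil1/(ac_1)\rceil$ and $c_2=c_1\min(a,b)$.

#### B.1 The stratified term

Let $\phi=R(Y-\mu)/e+\mu-\psi$. Define $\bar\phi$ in the same way from $e_y$, $\mu_y$ and $\psi_0$. Let $n_y^R$ count the members of $y$ with $R=1$.

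By Bernstein's inequality, with probability $1-O(n^{-4})$ all strata satisfy $|n_y/n_y^R-1/e_y|\le n^{-\eta/3}$. On this event,
$$\hat\psi_0-\psi_0-\mathbb P_{n_1}\bar\phi=\frac1{n_1}\sum_y\Big(\frac{n_y}{n_y^R}-\frac1{e_y}\Big)\sum_{i\in y}R_i(Y_i-\mu_y).$$
Given the stratum labels and the $R_i$, the variables $R_i(Y_i-\mu_y)$ are independent, centered and bounded. Off the event the left side is bounded. Its $L_2$ norm is therefore $O(n^{-1/2-\eta/3})$.

The difference $\bar\phi-\phi$ is centered and bounded by $Cn^{-c_2}$. Also, unconditionally, $\|\mathbb P_{n_1}\phi-\mathbb P_n\phi\|=O(n^{-1/2-\eta/2})$. Hence
$$\|\hat\psi_0-\psi_0-\mathbb P_n\phi\|\le Cn^{-1/2-\min(\eta/3,\,c_2)}.\tag{B.1}$$

The bias claim in Section 3.1 follows from (A.1):
$$|\psi_0-\psi|\le C\sum_{|y|<t}P(y)2^{-(a+b)|y|}\lesssim n^{-1/2}\sum_{k\ge c_1\log n}2^{k\{\Lambda(1/2)-a-b\}}.$$

#### B.2 The cost of the recursion

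For a tuple of length $j\le J$, define $\operatorname{cost}(x,\mathbf k)=\min\{B_0,V(l)\}$, with $l$ chosen as in Algorithm 1.

**Lemma 1.** If $G(r)>0$, there is $g>0$, independent of $\eta$, such that every tuple $\mathbf k$ of length $j\le J$ satisfies
$$\sum_xP(x)\operatorname{cost}(x,\mathbf k)\le CK2^{-gk}.$$
The sum is over the words $x\in\mathcal D$ of length $k=k_1$ with $\sigma<\min_ik_i$. If there are any such words, the bound is $\lesssim n^{-gc_1}$.

*Proof.* For any $i\ge1$, the function $s\mapsto b+sa-\lambda_i(s)$ is concave. It equals $b$ at $0$ and $G_i(r,0)$ at $i$. Hence
$$b+sa-\lambda_i(s)>0\qquad(0\le s\le i).\tag{B.2}$$
For $1\le u\le k$, put $s_u=\#\{i:k_i\ge u\}\in[1,j]$.

*Words with $l=\sigma$.* Here $n\hat P_l\ge c$. Take $\theta=\theta_j$ and bound the cost by $B_0^{1-\theta}V(l)^\theta$. The power of $n$ is $r(1-\theta)+\theta(2r-1-j)=0$, so
$$\operatorname{cost}\le C2^{-(1-\theta)(bk+a|\mathbf k|_1)}\prod_iP_{k_i}^{-\theta}.$$
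By (A.2), these words contribute at most
$$C2^{-(1-\theta)\sum_{u\le k}\{b+s_ua-\lambda_j(s_u)\}}.$$
This is at most $C2^{-gk}$ by (B.2).

*Words with a given $l>\sigma$.* The choice of $l$ implies $V(l-1)<B(l-1)$, and so $V(l)\le CB(l)$. Take $\theta=\theta_{j+1}$. For any $\xi\in[0,1]$,
$$\operatorname{cost}\le C\{B_0^{1-\xi}B(l)^\xi\}^{1-\theta}V(l)^\theta.$$
The power of $n$ is $r(1-\theta)+\theta(2r-2-j)=0$. By (A.2), these words contribute at most
$$C2^{-(1-\theta)\{\sum_{u\le l}f_1(s_u)+\sum_{l<u\le k}f_2(s_u)\}},$$
where
$$f_1(s)=b+(s+\xi)a-\lambda_{j+1}(s+1),\qquad f_2(s)=(1-\xi)b+(s+\xi)a-\lambda_{j+1}(s).$$
It suffices to choose $\xi$ so that both functions are positive on $[1,j]$.

If $a\ge b$, then $\xi=1$ works by (B.2).

Suppose $a<b$, and put $\omega=a/b$. For every $\xi$,
$$(1-\omega)f_1(j)+\omega f_2(j)=G_{j+1}(r,\omega)>0.$$
The relatively open sets $\{\xi:f_1(j)>0\}$ and $\{\xi:f_2(j)>0\}$ therefore cover $[0,1]$. By (B.2), the first contains $1$ and the second contains $0$. Since $[0,1]$ is connected, they intersect.

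For $\xi$ in the intersection, we also have $f_1(-1)=b-a+\xi a>0$ and $f_2(0)>0$. Concavity gives positivity on $[1,j]$. Summing over the at most $K$ values of $l$ proves the bound. The last assertion follows from $k>\sigma\ge c_1\log n$. ∎

#### B.3 Bias and variance of the correction

The total number of tuples of length at most $J+3$ is bounded by a power of $K$. So is the number of terms generated from any one word. In particular, $|\kappa|\lesssim1$.

*Discarded terms.* By (3.1), a dropped term with $j\le J$ has absolute value at most $Cn^{-r}B_0=Cn^{-r}\operatorname{cost}$.

For an expanded term, the middle term of (3.3) is zero if $l=k-1$. Otherwise its absolute value is at most
$$Cn^{-r}B(l)\le Cn^{-r}V(l)=Cn^{-r}\operatorname{cost}.$$
A term with $j>J$ is at most $C2^{-aJ\sigma}\le C/n$. Lemma 1 and (3.2) now give
$$\Big|\psi-\psi_0-\sum\kappa P\Gamma\Big|\lesssim n^{-r-gc_1}+n^{-1}.\tag{B.3}$$

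*Moments of the factors.* The folds fail to fit with exponentially small probability, and clipping cannot increase the error. We may therefore analyze the unclipped $\hat D$ with unrestricted Poisson folds. Observations in different folds, or in disjoint words, are then independent.

Put $w_i=1/(nP_i)$. For $i\ge\sigma$ we have $w_i\ge cn^{-\eta}$. The estimates of $e_i$ and $m_i$ have bias $O(\zeta)$ and second moment at most $C(1+w_i)\lesssim w_i$. The same holds for $d_i$ when $i>\sigma$.

For the reciprocal, binomial identities give
$$\mathbb E\Big(\frac{N+1}{N^R+1}\,\Big|\,N\Big)=\frac{1-(1-e_\sigma)^{N+1}}{e_\sigma},\qquad\mathbb E\Big(\frac{N+1}{N^R+1}\Big)^2\le\frac2{e_\sigma^2}.$$
Since $N$ is Poisson with mean at least $cn^\eta$, this estimate also has bias $O(\zeta)$.

*Bias.* The expectation of $\hat\Gamma$ factors over the folds. Two of the factors of $\Gamma$, namely $N_{k,l}$ and $d_{k_1}$, are $O(n^{-c_2})$ by (3.1), and the others are bounded. Perturbing each factor by $O(\zeta)$ therefore gives
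$$|\hat P(x)\mathbb E\hat\Gamma-P(x)\Gamma|\le CP(x)\zeta(n^{-c_2}+\zeta).$$
Consequently,
$$\Big|\mathbb E\hat D-\sum\kappa P\Gamma\Big|\lesssim n^{-1/2-c_2}+n^{-1}.\tag{B.4}$$

*Variance.* Fix $\mathbf k$, and let $\hat D_{\mathbf k}$ be its contribution to $\hat D$. The sums below run over words at which $\mathbf k$ is expanded. Let $\mathcal F$ be generated by all folds other than 2 and 3.

Given $\mathcal F$, summands with different prefixes of length $k-1$ are independent. At most $|\mathcal Z|$ summands share such a prefix. Hence
$$\mathbb E\operatorname{Var}(\hat D_{\mathbf k}\mid\mathcal F)\lesssim\sum_xP(x)^2w_kw_l\prod_{i=1}^jw_{k_i}\lesssim n^{-2r}\sum_xP(x)V(l).$$

The variable $\mathbb E(\hat\Gamma\mid\mathcal F)$ depends only on observations in the stratum of $x$. Its second moment is $\lesssim w_l\prod_{i\ge2}w_{k_i}\lesssim w_l\prod_{i\ge1}w_{k_i}$. Use independence between strata, and the Cauchy–Schwarz inequality within each stratum, whose probability is $\lesssim1/n$. This gives
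$$\operatorname{Var}\mathbb E(\hat D_{\mathbf k}\mid\mathcal F)\lesssim\frac1n\sum_xP(x)w_l\prod_{i=1}^jw_{k_i}\lesssim n^{-2r}\sum_xP(x)V(l).$$

For expanded terms $V(l)$ equals the cost. By Lemma 1 and the triangle inequality over tuples, $\operatorname{Var}(\hat D)\lesssim n^{-2r-gc_1}$. Together with (B.3) and (B.4),
$$\|\hat D-(\psi-\psi_0)\|\lesssim n^{-r-gc_1/2}+n^{-1/2-c_2}+n^{-1}.$$
Choose $\eta$ small enough that the hidden factor $n^{C\eta}$ leaves a bound of order $n^{-r-\epsilon}$. Adding (B.1) and taking the difference between the arms proves Theorem 1. ∎

### C Proofs of Theorem 2 and Corollary 1

We use the following submodel. Given the whole chain, all response indicators and outcomes are independent, and outcomes take the values $\pm1$. The response probability is $1/2$ and the outcome mean is $0$, except at decision point $t$ under $A_t=1$. There they are functions $e(H_t)$ and $\mu(H_t)$. Thus $\beta_t=\mathbb E\mu(H_t)$. Generating each variable from its own independent noise realizes these laws as sequentially randomized trials.

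**Lemma 2.** Fix $j\ge1$. Let $1\le l\le k\le t$ satisfy $b(k-l)\le ak$. Let $\mathcal W$ be a set of words of length $k$ with total probability $M$. Suppose each word has probability at most $\pi_2$, and its prefix of length $l$ has probability at most $\pi_1\le1/n$. Put
$$s=M2^{-bl-jak},\qquad v=\frac M{n^{j+1}\pi_1\pi_2^{j-1}}.$$
There is $c>0$, depending only on $j$, such that if $4n^{-1/2}\le\delta\le c\min(s,\sqrt v)$, then
$$\inf_{\tilde\beta}\sup_{\mathcal P(Q)}\Pr(|\tilde\beta-\beta_t|\ge\delta)\ge\tfrac14.$$

*Proof.* *The priors.* Let $q$ be the Legendre polynomial of degree $j$. On $[-1,1]$ it satisfies $|q|\le1$ and is orthogonal to all polynomials of lower degree.

Define two priors, indexed by $\pm$. For each length-$l$ prefix $y$ of a word in $\mathcal W$, draw an independent uniform sign $S_y$. Given the signs, for each $x\in\mathcal W$ with prefix $y$, draw $U_x$ independently from the density $\{1\pm S_yq(u)\}/2$ on $[-1,1]$.

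Regard $S$ and $U$ as functions of the history, equal to zero outside the selected prefixes and words, respectively. Set
$$e=\frac{1+\tau_eU}2,\qquad\mu=\frac{\tau_\mu S}{1+\tau_eU},\qquad\tau_e=\frac{2^{-ak}}8,\qquad0<\tau_\mu\le\frac{2^{-bl}}8.$$

Both functions depend only on the $k$ most recent states. The oscillation of $e$ is at most $2^{-ak}$, and $e\ge7/16$. The oscillation of $\mu$ is at most $2^{-bl}$ overall. Within a prefix of length $l$, it is at most $3\tau_\mu\tau_e\le2^{-bl-ak}\le2^{-bk}$. All these laws therefore belong to $\mathcal P(Q)$.

*Separation.* The prior mean of $\beta_t$ is $\pm\tau_\mu M\mathcal I$, where Rodrigues' formula gives
$$\mathcal I=\frac12\int_{-1}^1\frac{q(u)}{1+\tau_eu}\,du=\frac{(-\tau_e)^j}{2^{j+1}}\int_{-1}^1\frac{(1-u^2)^j}{(1+\tau_eu)^{j+1}}\,du.$$
Thus $|\mathcal I|\asymp\tau_e^j$. Choose $\tau_\mu=2\delta/(M|\mathcal I|)$, which is allowed because $\delta\le cs$. The two prior means have opposite signs and absolute value $2\delta$.

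Different prefixes contribute independently to $\beta_t$, so its prior variance is at most $\sum_yP(y)^2\le1/n$. It is within $\delta$ of its mean with prior probability at least $15/16$.

*Distance between the mixtures.* Condition on all participants' chains, whose law is the same under both priors. For each selected prefix $y$, consider the group of $N_y$ participants with $H_t\in y$ and $A_t=1$. The groups are independent under either mixture, and all other observations have a common law.

For a member of a group, put $O=R_tY_t$ and $\chi=2O^2-1$. Use the reference law that gives $O=0,1,-1$ probabilities $1/2,1/4,1/4$. The density of $O$ is
$$1+\tau_eU\chi+\tau_\mu S_yO\ge\tfrac34.$$
The functions $1,\chi,O$ are orthogonal under the reference law and have norm at most one.

Let $\ell_\pm$ be the mixture densities of the group. For disjoint sets $I_1,I_2$ of members, the coefficient of $\prod_{i\in I_1}\chi_i\prod_{i\in I_2}O_i$ in $\ell_\pm$ is
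$$\tau_e^{|I_1|}\tau_\mu^{|I_2|}\,\mathbb E_\pm\Big\{S_y^{|I_2|}\prod_{i\in I_1}U(H_{t,i})\Big\}.$$
The two coefficients agree if $I_2$ is empty, because the $U_x$ have the same joint law under both priors. They also agree if every word of $\mathcal W$ contains fewer than $j$ members of $I_1$, because the conditional moments of $U_x$ below order $j$ are those of the uniform law.

A pair $(I_1,I_2)$ with unequal coefficients must therefore contain $j$ members of $I_1$ in one word of $\mathcal W$, and one member of $I_2$. Let $N_y'$ count the ways to choose $j$ members in a common word of $\mathcal W$ and one further member of the group. By orthogonality,
$$\int(\ell_+-\ell_-)^2\le4N_y'\tau_\mu^2\tau_e^{2j}(1+\tau_e^2+\tau_\mu^2)^{N_y}.$$
Since $\ell_\pm\ge(3/4)^{N_y}$,
$$\int(\sqrt{\ell_+}-\sqrt{\ell_-})^2\le N_y'2^{N_y}\tau_\mu^2\tau_e^{2j}.$$

Averaging over the chains gives
$$\mathbb E(N_y'2^{N_y})\le(2n)^{j+1}P(y)\{1+P(y)\}^n\sum_{x\in\mathcal W,\ x\text{ extends }y}P(x)^j.$$
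Here $\{1+P(y)\}^n\le3$. Squared Hellinger distance is subadditive over independent groups. Its value between the two full mixtures is thus at most
$$C\tau_\mu^2\tau_e^{2j}n^{j+1}\pi_1\pi_2^{j-1}M\le C\delta^2/v\le\tfrac1{16}$$
for small $c$.

The total variation distance is then at most $1/4$, so any test between the priors has average error at least $3/8$. The sign of $\tilde\beta$ identifies the prior whenever $|\tilde\beta-\beta_t|<\delta$ and $\beta_t$ is within $\delta$ of its prior mean. The average probability that $|\tilde\beta-\beta_t|\ge\delta$ is therefore at least $3/8-1/16>1/4$. ∎

**Proof of Theorem 2.** Choose $j$ and $\omega$ with $G_j(r,\omega)=-g<0$, and write $\theta=\theta_j$. For large $k$, let $l=\lceil(1-\omega)k\rceil$, so that $b(k-l)\le ak$.

Let $\mathcal W$ consist of all concatenations of a word in $\mathcal T_l(j\theta)$ with a word in $\mathcal T_{k-l}((j-1)\theta)$. The second word is empty when $\omega=0$. Take $\pi_1$ and $\pi_2$ to be the largest prefix and word probabilities, and define $M,s,v$ as in Lemma 2.

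By (A.1) and (A.3), the terms in $\Lambda'$ cancel in
$$M(\pi_1\pi_2^{j-1})^{-\theta}=2^{l\Lambda(j\theta)+(k-l)\Lambda((j-1)\theta)+o(k)}.$$
Since $r(1-\theta)+\theta(2r-j-1)=0$, it follows that
$$(n^rs)^{1-\theta}(n^{2r}v)^\theta=2^{(1-\theta)gk+o(k)}.\tag{C.1}$$

Also, (A.3) gives $s=2^{-\varsigma k+o(k)}$ for a constant $\varsigma>0$. Take $k=\lfloor(r-2\epsilon)\log n/\varsigma\rfloor$, which is at most $t$ for large $n$. Then $n^rs=n^{2\epsilon+o(1)}$, and (C.1) yields
$$n^{2r}v=n^{\frac{1-\theta}\theta\{g(r-2\epsilon)/\varsigma-2\epsilon\}+o(1)}\ge n^{3\epsilon}$$
for small $\epsilon$ and large $n$. Thus $\delta=n^{-r+\epsilon}$ satisfies $\delta=o(s)$, $\delta^2=o(v)$ and $\delta\sqrt n\to\infty$.

If $\pi_1\le1/n$, Lemma 2 applies.

Suppose instead that $\pi_1>1/n$. Since $v\ge1/n$, we have $n\pi_1(n\pi_2)^{j-1}\le1$. Hence $j\ge2$ and $\pi_2<1/n$. Apply Lemma 2 to the same $\mathcal W$, with $(j,l,\pi_1)$ replaced by $(j-1,k,\pi_2)$. Its two quantities become
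$$M2^{-bk-(j-1)ak}\ge s\qquad\text{and}\qquad n\pi_1v\ge v,$$
so the same $\delta$ is allowed. ∎

**Proof of Corollary 1.** Theorem 1 with $r\uparrow r^\star$ gives the upper bound. If $r^\star<1/2$, Theorem 2 with $r\downarrow r^\star$ gives the lower bound. If $r^\star=1/2$, compare the two laws with $e\equiv1/2$ and $\mu\equiv\pm cn^{-1/2}$. Their $n$-sample Kullback–Leibler divergence is $O(c^2)$, so Le Cam's two-point bound gives risk of order at least $n^{-1/2}$.

For $\bar\beta$, average the estimators $\hat\beta_t$ and use the uniformity of Theorem 1 in $t$. For the lower bound, use the submodel with $t=T$. There $\bar\beta=\beta_T/T$, and $T=n^{o(1)}$. ∎

### D Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** Take $r=1/2$, and put $\lambda=\lambda_j(j)=\frac12\mathcal H_{(j+1)/(2j+1)}$. We first show that both inequalities of index $j$ follow from
$$b+(j-1+1/j)a>\lambda.\tag{D.1}$$
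This is immediate for (4.1). For (4.2), convexity gives $\lambda_j(j-1)\le(1-1/j)\lambda$, and so
$$G_j(\tfrac12,\tfrac ab)\ge b+(j-1)a-\Big(1-\frac a{jb}\Big)\lambda\ge\Big(1-\frac a{jb}\Big)\{b+(j-1+1/j)a-\lambda\}.$$
In particular, $G(1/2)>0$ whenever
$$a+b>\tfrac12\mathcal H_{2/3}\qquad\text{and}\qquad b+\tfrac32a>\tfrac12\mathcal H_{1/2}.\tag{D.2}$$

(i) Under the stated bound on $a$, the first inequality in (D.2) implies the second. The first is also necessary, since it is (4.1) with $j=1$. For uniform $Q$, all the entropy rates equal $\log|\mathcal Z|$.

(ii) The interval is nonempty by Section A. For small $\delta$, the pair $(s-\delta,\delta)$ satisfies (D.2). Choose $j$ with $\frac12\mathcal H_{(j+1)/(2j+1)}>s$, which is possible because these numbers increase to $\mathcal H_{1/2}/2$. At $(\delta,s-\delta)$ the left side of (4.1) is $s+(j-1)\delta$. That inequality is therefore strictly reversed for small $\delta$.

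(iii) Choose $b$ strictly between $\frac12\mathcal H_{(J_0+1)/(2J_0+1)}$ and $\frac12\mathcal H_{1/2}$. Then (D.1) holds for all $j\le J_0$ and all $a>0$. For some larger $j$ and all sufficiently small $a$, (4.1) is strictly reversed. ∎

**Proof of Proposition 1.** Use the submodel of Section C. Fix $\epsilon'>0$, and put $u=u(a)$ and
$$k=\left\lceil\frac{(1+\epsilon')\log n}{\Lambda'(u)+2a}\right\rceil.$$
On each $x\in\mathcal T_k(u)$, set $e=1/2+2^{-ak}\xi_x/100$, with independent labels $\xi_x$ uniform on $\{1,\dots,10\}$. Set $e=1/2$ elsewhere. Construct $\mu$ independently in the same way, with $b$ in place of $a$ and baseline zero. These laws belong to $\mathcal P(Q)$.

Changing a single label $\xi_x$ moves the law of the sample by squared Hellinger distance at most $CnP(x)2^{-2ak}$. By (A.3), this is $o(1)$ uniformly. Any guess of $\xi_x$ is therefore correct with probability at most $0.1+o(1)$.

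Guess each label by rounding the average of $\hat e_t(\cdot,1)$ over $x$ to the nearest possible value. By Markov's inequality, with probability at least $0.8-o(1)$ the wrong guesses cover half the probability of $\mathcal T_k(u)$. On that event, (A.3) and the definition of $u(a)$ give
$$\|\hat e_t-e_t\|^2\ge c2^{-2ak}P\{\mathcal T_k(u)\}=n^{-(1+\epsilon')u(a)+o(1)}.$$

The same argument applies to $\mu_t$. With probability at least $0.6-o(1)$ under the mixture, the product of the two errors is at least
$$n^{-(1+\epsilon')\{u(a)+u(b)\}/2+o(1)}.$$
Taking $\epsilon'$ small proves the first claim. Finally, $\Lambda(u)-2a(1-u)$ is increasing in $u$, so $u(a)<1/2$ exactly when $a<\Lambda(1/2)=\mathcal H_{1/2}/2$. ∎

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.

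Boruvka, A., Almirall, D., Witkiewitz, K., and Murphy, S. A. (2018). Assessing time-varying causal effect moderation in mobile health. *Journal of the American Statistical Association*, 113:1112–1121.

Bradic, J., Chernozhukov, V., Newey, W. K., and Zhu, Y. (2019). Minimax semiparametric learning with approximate sparsity. arXiv:1912.12213.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

Jin, J. and Syrgkanis, V. (2024). Structure-agnostic optimality of doubly robust learning for treatment effect estimation. arXiv:2402.14264.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Annals of Statistics*, 24:485–507.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

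McClean, A., Balakrishnan, S., Kennedy, E. H., and Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.

Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Robins, J., Li, L., Tchetgen Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040.

Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics*, 3:1305–1321.

Robins, J., Li, L., Mukherjee, R., Tchetgen Tchetgen, E., and van der Vaart, A. (2017). Minimax estimation of a functional on a structured high-dimensional model. *Annals of Statistics*, 45:1951–1987.

Tunstall, B. P. (1967). *Synthesis of Noiseless Compression Codes*. PhD thesis, Georgia Institute of Technology.

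Valiant, G. and Valiant, P. (2017). An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*, 46:429–455.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62:3702–3720.

Yu, J. and Qian, T. (2024). Doubly robust estimation of causal excursion effects in micro-randomized trials with missing longitudinal outcomes. arXiv:2411.10620.

Zeng, Z., Balakrishnan, S., Han, Y., and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
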